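\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\BB}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{Full convergence of the inexact projected gradient algorithm on variable ordered spaces: a sharp threshold at two objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

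\begin{abstract}\noindent
In vector optimization with a variable order, each point carries its own ordering cone. Bello-Cruz and Bouza Allende proposed an inexact projected gradient method for such problems and left open whether its whole sequence converges when the objective is $K$--convex. We settle this question. Under the hypotheses on which their boundedness proof rests, convergence to a weakly efficient point is guaranteed if and only if there are at most two objectives or only one variable. With three smooth objectives in the plane, even the exact method can accumulate at every point of a circle. With five objectives this happens for polynomial data. Such failures are exceptional: in every dimension, after almost every linear perturbation of the objective, all generated sequences whose values are bounded below converge, and the directions need not be scalarization compatible. We also show that one hypothesis of the original boundedness theorem has to be corrected.
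\end{abstract}

\section{Introduction}

A variable order compares objective values through a cone $K(x)$ that changes with the point $x$. It describes preferences that depend on the current state; see \cite{Eich} for the theory and its applications. Such a comparison need not be transitive. Consequently, an algorithm may improve on its current iterate at every step, while its accumulation points improve on none of the iterates.

For a fixed cone this difficulty is absent. The projected gradient method of Gra\~na Drummond and Iusem \cite{GI} with Armijo steps converges on convex problems, as Fukuda and Gra\~na Drummond proved for exact directions \cite{FG1} and for inexact, scalarization compatible ones \cite{FG2}. The quasiconvex case is treated in \cite{BBBC}. For variable orders, steepest descent, subgradient and Newton-like schemes were introduced in \cite{BB1,BBL,BBP}. The inexact projected gradient method ({\bf IPG Method}) is due to Bello-Cruz and Bouza Allende \cite{BB}. Their Theorem 4.3 gives stationarity of accumulation points under Lipschitz assumptions. Their main result for $K$--convex objectives, Theorem 4.11, states that the iterates are bounded and that their accumulation points are weakly efficient. Convergence of the whole sequence is posed as an open problem in their final section. To our knowledge it has remained open.

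The proof of \cite[Theorem 4.11]{BB} starts from a point of the set
\begin{equation}\label{T}
T:=\{y\in C: F(x^k)-F(y)\in K(x^k)\ \text{ for all }k\in\NN\},
\end{equation}
where $F\colon\RR^n\to\RR^m$ is the objective, $C$ is the feasible set and $x^k$ are the iterates. That $T\ne\varnothing$ is inferred there from Assumption 4.4 of \cite{BB}, which gives the same inclusions with a fixed larger cone in place of $K(x^k)$. This inference fails for variable orders, and so does the boundedness assertion (Example \ref{ex1}). Thus $T\neq\varnothing$ has to be read as a hypothesis of that theorem.

In this work we prove the following.
\begin{itemize}
\item Under the hypotheses of \cite[Theorem 4.11]{BB}, so corrected, the whole sequence converges whenever $\dim F(T)\ge m-2$ or $\dim T\ge n-1$ (Theorem \ref{main}). This covers all problems with two objectives. Both bounds are sharp, and convergence is guaranteed exactly when $m\le2$ or $n=1$ (Corollary \ref{class}).
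\item For all $m$ and $n$ and almost every matrix $A$, the method applied to $F(x)+Ax$ converges unless its objective values tend to infinity in norm (Theorem \ref{generic}). Here neither $T\ne\varnothing$ nor scalarization compatibility is assumed, and $F$ is only of class $\mathcal C^1$.
\item Both Lipschitz assumptions of \cite[Theorem 4.3]{BB} can be removed (Theorem \ref{stat}).
\end{itemize}

Section 2 collects definitions and a lemma on convex sets. Section 3 recalls the algorithm, and Section 4 contains the convergence theorems. Section 5 deals with cones that depend on the objective value. The counterexamples are in Section 6, and Section 7 lists the questions that remain.

\section{Preliminaries}

We write $\BB(x,r)$ for the closed Euclidean ball and $\dim S$ for the dimension of the affine hull $\aff S$. Throughout, $C\subseteq\RR^n$ is nonempty, closed and convex, and $F\colon\RR^n\to\RR^m$ is of class $\mathcal C^1$, with Jacobian $J_F$. For $x\in C$, the cone $K(x)\subset\RR^m$ is closed, convex and pointed, with nonempty interior and dual cone $K^*(x)$. The problem is
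\begin{equation}\label{P}
K-\min F(x),\qquad x\in C.
\end{equation}
A point $x^*\in C$ is \emph{efficient} if no $y\in C$ satisfies $F(x^*)-F(y)\in K(x^*)\setminus\{0\}$. It is \emph{weakly efficient} if no $y\in C$ satisfies $F(x^*)-F(y)\in\inte K(x^*)$. It is \emph{stationary} if no $y\in C$ satisfies $J_F(x^*)(y-x^*)\in-\inte K(x^*)$.

Let $G(x)$ be a compact set of unit vectors whose convex hull generates $K^*(x)$, and put
\[
\rho(x,z):=\max_{w\in G(x)}\ip wz,\qquad \phi(x,v):=\rho(x,J_F(x)v).
\]
Then $z\in-K(x)$ iff $\rho(x,z)\le0$, and $z\in-\inte K(x)$ iff $\rho(x,z)<0$. A set-valued map is \emph{closed} if its graph over $C$ is closed. If $G$ is closed, compactness of the unit sphere makes $\phi$ upper semicontinuous on $C\times\RR^n$.

Following \cite{BB1}, $F$ is \emph{$K$--convex} if $\lambda F(y)+(1-\lambda)F(x)-F(x_\lambda)\in K(x_\lambda)$ for all $x,y\in C$ and $\lambda\in[0,1]$, where $x_\lambda:=\lambda y+(1-\lambda)x$. The next properties are essentially contained in \cite{BB1,BB}.

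\begin{proposition}\label{conv}
Let $K$ be closed.
\begin{enumerate}
\item[\bf(i)] $F$ is $K$--convex if and only if
\begin{equation}\label{grad}
F(y)-F(x)-J_F(x)(y-x)\in K(x)\qquad\text{for all }x,y\in C.
\end{equation}
\item[\bf(ii)] If $F$ is $K$--convex and $x^*$ is stationary, then $x^*$ minimizes $\ip{w^*}{F(\cdot)}$ over $C$ for some $w^*\in K^*(x^*)\setminus\{0\}$. In particular, $x^*$ is weakly efficient.
\end{enumerate}
\end{proposition}
\begin{proof}
{\bf(i):} $K$--convexity gives $F(y)-F(x)-(F(x_\lambda)-F(x))/\lambda\in K(x_\lambda)$, and we let $\lambda\downarrow0$. Conversely, write \eqref{grad} at the base point $x_\lambda$ for the points $y$ and $x$, and add with weights $\lambda$ and $1-\lambda$.

{\bf(ii):} The convex sets $J_F(x^*)(C-x^*)$ and $-\inte K(x^*)$ are disjoint. Hence some $w^*\neq0$ satisfies $\ip{w^*}{J_F(x^*)(y-x^*)+z}\ge0$ for all $y\in C$ and $z\in K(x^*)$. Taking $y=x^*$ gives $w^*\in K^*(x^*)$, and \eqref{grad} gives $\ip{w^*}{F(y)-F(x^*)}\ge0$.
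\end{proof}

We shall use two known facts. The first is the elementary lemma behind quasi-Fej\'er convergence. The second is the theorem of Ewald, Larman and Rogers \cite{ELR}.

\begin{fact}\label{fejer}
Suppose that $a_k,b_k,\varepsilon_k\ge0$, that $\sum_k\varepsilon_k<\infty$, and that $a_{k+1}\le a_k-b_k+\varepsilon_k$ for all large $k$. Then $(a_k)_{k\in\NN}$ converges and $\sum_kb_k<\infty$.
\end{fact}

\begin{fact}\label{elr}
For a convex body in $\RR^\ell$, $\ell\ge2$, the unit vectors parallel to nondegenerate segments in its boundary form a set of $\sigma$-finite $(\ell-2)$-dimensional Hausdorff measure.
\end{fact}

In particular, almost no vector of $\RR^\ell$ is parallel to such a segment. This consequence also holds for compact convex sets with empty interior, since they lie in a hyperplane.

Call a linear subspace $E$ \emph{singular} for a convex set $\Gamma$ if there are $u\in E^\perp\setminus\{0\}$ and two distinct minimizers $p,q$ of $\ip u\cdot$ over $\Gamma$ with $p-q\in E$. The next lemma is a weak form of Zalgaller's extension \cite{Zal} of Fact \ref{elr}. We include the short deduction.

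\begin{lemma}\label{sing}
Let $\Gamma\subseteq\RR^n\times\RR^m$ be closed and convex. For almost every $A\in\RR^{m\times n}$, the subspace $E_A:=\{(x,-Ax):x\in\RR^n\}$ is not singular for $\Gamma$.
\end{lemma}
\begin{proof}
A subspace that is singular for $\Gamma$ is singular for $\Gamma\cap\BB(0,r)$ for some integer $r$, so we may assume $\Gamma$ compact. Let $S_j$ be the set of linearly independent $j$-tuples in $\RR^{n+m}$ whose span is singular. It is a Borel set, because for each $i\geq1$ the tuples admitting $p,q$ with $\|p-q\|\ge1/i$ form a relatively closed subset of the independent tuples. We show by induction that $S_j$ is null for $1\le j\le n$.

Fix independent vectors $d_1,\dots,d_{j-1}$ whose span $E'$ is not singular; for $j=1$ take $E'=\{0\}$. Let $\pi$ be the orthogonal projection onto $(E')^\perp$, a space of dimension at least two. By Fact \ref{elr}, for almost every $d_j$ the vector $\pi d_j$ is parallel to no segment in the boundary of $\pi\Gamma$ in $(E')^\perp$. Suppose that $E'+\RR d_j$ is singular for such a $d_j$, with $u,p,q$ as in the definition. Then $\pi p$ and $\pi q$ minimize $\ip u\cdot$ over $\pi\Gamma$ and differ by a multiple of $\pi d_j$, so they coincide. Thus $p-q\in E'$ and $E'$ is singular, a contradiction. Fubini's theorem completes the induction.

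Write $(d_1,\dots,d_n)$ as a matrix with upper block $X\in\RR^{n\times n}$ and lower block $Z\in\RR^{m\times n}$. By Fubini's theorem there is an invertible $X$ such that the span is not singular for almost every $Z$. This span is $E_A$ with $A=-ZX^{-1}$.
\end{proof}

\section{The Inexact Projected Gradient Method}

We recall the algorithm of \cite{BB}. Fix $\delta\in[0,1)$, $\sigma,\gamma\in(0,1)$ and $0<\bar\beta\le\hat\beta$. For $x\in C$ and $\beta>0$, let
\[
\theta_\beta(x):=\min_{v\in C-x}\Big\{\tfrac12\|v\|^2+\beta\phi(x,v)\Big\}\le0.
\]
The unique minimizer is the \emph{exact} direction. A vector $v\in C-x$ is \emph{$\delta$-approximate} if $\frac12\|v\|^2+\beta\phi(x,v)\le(1-\delta)\theta_\beta(x)$. It is \emph{scalarization compatible} (s-compatible) if $v=P_{C-x}(-\beta J_F(x)^Tw)$ for some $w\in\conv G(x)$, where $P$ is the metric projection. The exact direction has both properties \cite{FG2,BB}.

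\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf IPG Method.}

\smallskip
{\bf Initialization:} Choose $x^0\in C$.

\smallskip
{\bf Iterative step:} Choose $\beta_k\in[\bar\beta,\hat\beta]$ and a $\delta$-approximate $v^k$ for $(x^k,\beta_k)$. Stop if $v^k=0$. Otherwise let $\gamma_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
\begin{equation}\label{armijo}
F(x^k)-F(x^k+tv^k)+\sigma tJ_F(x^k)v^k\in K(x^k),
\end{equation}
and set $x^{k+1}:=x^k+\gamma_kv^k$.
\end{minipage}}\end{center}

The line-search is finite, and the method can stop only at a stationary point \cite[Section 3]{BB}. We therefore consider infinite sequences, and write
\[
\phi_k:=\phi(x^k,v^k),\qquad \Delta_k:=F(x^k)-F(x^{k+1}).
\]

\begin{lemma}\label{step}
The following hold for every $k$.
\begin{enumerate}
\item[\bf(i)] $\phi_k<0$, $\|v^k\|^2\le2\hat\beta|\phi_k|$ and $\|v^k\|\le2\hat\beta\|J_F(x^k)\|$.
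\item[\bf(ii)] $\Delta_k\in K(x^k)$, and $\sigma\gamma_k|\phi_k|\le-\sigma\gamma_k\ip w{J_F(x^k)v^k}\le\|\Delta_k\|$ for all $w\in\conv G(x^k)$.
\item[\bf(iii)] If some $d\in C-x^k$ satisfies $\|d\|\le M$ and $\phi(x^k,d)\le-c<0$, then $|\phi_k|\ge c'$, where $c'>0$ depends only on $c,M,\delta,\bar\beta,\hat\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf(i):} Use $\frac12\|v^k\|^2+\beta_k\phi_k\le0$ and $|\phi_k|\le\|J_F(x^k)\|\|v^k\|$.

{\bf(ii):} Since $-J_F(x^k)v^k\in K(x^k)$, \eqref{armijo} gives $\Delta_k\in K(x^k)$. For the inequalities, pair \eqref{armijo} with $w$ and use $\|w\|\le1$ and $\ip w{J_F(x^k)v^k}\le\phi_k$.

{\bf(iii):} Put $t:=\min\{1,\bar\beta c/M^2\}$. The feasible vector $td$ gives $\theta_{\beta_k}(x^k)\le-t\bar\beta c/2$. Now use $\beta_k\phi_k\le(1-\delta)\theta_{\beta_k}(x^k)$.
\end{proof}

\section{Convergence Analysis of IPG Method}

We begin without convexity and then turn to $K$--convex objectives. The only hypothesis needed at first is the following.

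\medskip\noindent{\bf(A1)} $G$ is closed, and a closed, convex and pointed cone $\mathcal K$ contains $K(x^k)$ for all $k$.

\begin{lemma}\label{values}
Assume {\rm(A1)}. Either $\|F(x^k)\|\to\infty$, or
\begin{equation}\label{sum}
\sum_k\|\Delta_k\|<\infty,\qquad\sum_k\gamma_k|\phi_k|<\infty,\qquad\sum_k\gamma_k\|v^k\|^2<\infty.
\end{equation}
In the second case, $F(x^k)$ has a limit $F^*$ and $x^{k+1}-x^k\to0$. The second case occurs if $(x^k)_{k\in\NN}$ has an accumulation point, or if some $z$ satisfies $F(x^k)\in z+\mathcal K$ for all $k$.
\end{lemma}
\begin{proof}
As $\mathcal K$ is closed and pointed, there is $\xi$ with $\ip\xi z\ge\|z\|$ on $\mathcal K$. So $\ip\xi{F(x^k)}$ decreases by at least $\|\Delta_k\|$ at step $k$. Either it tends to $-\infty$, which each of the last two conditions excludes, or $\sum_k\|\Delta_k\|<\infty$. The rest follows from Lemma \ref{step} and $\gamma_k\le1$.
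\end{proof}

The next result is \cite[Theorem 4.3]{BB} without the Lipschitz conditions on $G$ and $J_F$.

\begin{theorem}\label{stat}
Under {\rm(A1)}, every accumulation point of $(x^k)_{k\in\NN}$ is stationary.
\end{theorem}
\begin{proof}
Let $x^k\to x^*$ along an infinite set $I$, and suppose $\phi(x^*,y-x^*)<0$ for some $y\in C$. By upper semicontinuity of $\phi$ and Lemma \ref{step}(iii), we may assume that $\phi_k\le-c'<0$ for $k\in I$. The points $x^k$ and the vectors $v^k$, $k\in I$, are bounded, and $J_F$ is uniformly continuous on bounded sets. So there is $t_0\in(0,1]$ with
\[
\|F(x^k+tv^k)-F(x^k)-tJ_F(x^k)v^k\|\le(1-\sigma)c't\qquad(0<t\le t_0,\ k\in I).
\]
For these $t$ and $k$,
\[
\rho\big(x^k,F(x^k+tv^k)-F(x^k)-\sigma tJ_F(x^k)v^k\big)\le(1-\sigma)t(\phi_k+c')\le0,
\]
which is \eqref{armijo}. Hence $\gamma_k|\phi_k|\ge\gamma t_0c'$ on $I$, contradicting \eqref{sum}.
\end{proof}

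For the convex case we add two hypotheses.

\medskip\noindent{\bf(A2)} $K$ is closed, $F$ is $K$--convex, and $\bigcap_kK(x^k)$ contains a ball $\BB(e,c)$ with $c>0$.

\smallskip\noindent{\bf(A3)} The set $T$ in \eqref{T} is nonempty, and $v^k=P_{C-x^k}(-\beta_kJ_F(x^k)^Tw^k)$ with $w^k\in\conv G(x^k)$ for all $k$.

\medskip
Conditions (A1)--(A3) are those of \cite[Theorem 4.11]{BB}, with $T\ne\varnothing$ in place of Assumption 4.4. Closedness of $K$ and $G$ enters there through the use of \cite[Proposition 2.3 and Theorem 4.3]{BB}. Note that (A2) gives
\begin{equation}\label{ball}
\ip we\ge c\|w\|\qquad\text{for all }w\in K^*(x)
\end{equation}
whenever $x$ is an iterate or, since $K$ is closed, an accumulation point.

The following estimate is the computation of \cite[Lemma 4.10]{BB}, which goes back to \cite{FG2}. We keep a term that is discarded there, namely the affine function
\[
q_k(z):=\beta_k\gamma_k\ip{w^k}{F(x^k)-z},\qquad z\in\RR^m.
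\]

\begin{lemma}\label{dist}
Under {\rm(A2)} and {\rm(A3)}, for all $y\in C$ and $k\in\NN$,
\[
\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2q_k(F(y))+\frac{2\hat\beta}\sigma\|\Delta_k\|.
\]
\end{lemma}
\begin{proof}
Let $g:=J_F(x^k)^Tw^k$. The projection inequality $\ip{\beta_kg+v^k}{y-x^k-v^k}\ge0$ and $\gamma_k\le1$ give
\[
\|x^{k+1}-y\|^2-\|x^k-y\|^2=\gamma_k^2\|v^k\|^2-2\gamma_k\ip{v^k}{y-x^k}\le2\beta_k\gamma_k\big(\ip g{y-x^k}-\ip g{v^k}\big).
\]
By \eqref{grad}, $\ip g{y-x^k}\le\ip{w^k}{F(y)-F(x^k)}$. By Lemma \ref{step}(ii), $-\gamma_k\ip g{v^k}\le\|\Delta_k\|/\sigma$.
\end{proof}

For a fixed cone, one concludes by noting that accumulation points belong to $T$. This is false for variable orders. In case (a) below we instead bound $q_k(F^*)$ from below by the values of $q_k$ on $F(T)$, using a hyperplane that supports $F(C)$ at $F^*$. Case (b) follows the argument of Bauschke, Dao and Moursi \cite[Theorem 2.8]{BDM} for Fej\'er monotone sequences.

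\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}. Then $(x^k)_{k\in\NN}$ is bounded and its accumulation points are weakly efficient. The whole sequence converges to a weakly efficient point if one of the following holds:
\begin{enumerate}
\item[\bf(a)] $\dim F(T)\ge m-2$, which is automatic for $m\le2$;
\item[\bf(b)] $\dim T\ge n-1$, which is automatic for $n=1$;
\item[\bf(c)] some accumulation point is efficient.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $y\in T$. Then $F(x^k)\in F(y)+\mathcal K$, so \eqref{sum} holds. Also $q_k(F(y))\ge0$. By Lemma \ref{dist} and Fact \ref{fejer},
\begin{equation}\label{onT}
(\|x^k-y\|)_{k\in\NN}\text{ converges}\quad\text{and}\quad\sum_kq_k(F(y))<\infty\qquad\text{for all }y\in T.
\end{equation}
So the sequence is bounded. Each accumulation point $x^*$ satisfies $F(x^*)=F^*$, and it is weakly efficient by Theorem \ref{stat} and Proposition \ref{conv}. Since $K$ is closed,
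\begin{equation}\label{lim}
F^*-z\in K(x^*)\qquad\text{for all }z\in F(T).
\end{equation}

Assume (b). By \eqref{onT}, all accumulation points have the same distance to any given $y\in T$. They therefore lie on a sphere, and their differences are orthogonal to $T-T$, so they also lie on a line. Thus there are at most two. A bounded sequence with $x^{k+1}-x^k\to0$ has a connected set of accumulation points, so there is only one.

For (a) and (c), it suffices to prove that
\begin{equation}\label{goal}
\sum_k\max\{0,-q_k(F^*)\}<\infty.
\end{equation}
Indeed, Lemma \ref{dist} with $y=x^*$ and Fact \ref{fejer} then show that $\|x^k-x^*\|$ has a limit, which must be $0$. If $F^*\in\aff F(T)$, then \eqref{goal} follows from \eqref{onT}, because each $q_k$ is affine. This covers (c), since in that case \eqref{lim} gives $F(T)=\{F^*\}$.

It remains to treat (a) when $F^*\notin\aff F(T)$. Fix an accumulation point $x^*$, and take $w^*$ from Proposition \ref{conv}(ii). For $z\in F(T)$, the number $\ip{w^*}{F^*-z}$ is nonnegative by \eqref{lim}. It is also nonpositive, because $x^*$ minimizes $\ip{w^*}{F(\cdot)}$. So the vectors $F^*-z$, $z\in F(T)$, are orthogonal to $w^*$. They span a space of dimension $\dim F(T)+1\ge m-1$. Hence there are $z_1,\dots,z_{m-1}\in F(T)$ such that the vectors $F^*-z_i$ form a basis of $(w^*)^\perp$. By \eqref{ball}, $\ip{w^*}e>0$, so we can write
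\[
F(x^k)-F^*=\sum_{i=1}^{m-1}a_{ik}(F^*-z_i)+b_ke,\qquad b_k=\frac{\ip{w^*}{F(x^k)-F^*}}{\ip{w^*}e}\ge0.
\]
Here $a_{ik}\to0$, since $F(x^k)\to F^*$. Pair this identity with $\beta_k\gamma_kw^k$. As $\ip{w^k}e\ge0$, we obtain $q_k(F^*)\ge\sum_ia_{ik}\big(q_k(z_i)-q_k(F^*)\big)$, that is,
\[
\Big(1+\sum_ia_{ik}\Big)q_k(F^*)\ge\sum_ia_{ik}\,q_k(z_i).
\]
For large $k$ we have $\sum_i|a_{ik}|\le\frac12$, and then $q_k(F^*)\ge-\sum_iq_k(z_i)$. Now \eqref{onT} gives \eqref{goal}.
\end{proof}

\begin{corollary}\label{class}
Fix $n,m\ge1$ and the parameters $\delta,\sigma,\gamma,\bar\beta,\hat\beta$. Conditions {\rm(A1)--(A3)} imply convergence of the iterates for all problems \eqref{P} in these dimensions if and only if $m\le2$ or $n=1$. The same is true if one considers only $F\in\mathcal C^\infty$, Lipschitz $G$, compact $C$ and exact directions.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{main}. Necessity is Example \ref{ex2} together with Remark \ref{higher}.
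\end{proof}

In higher dimensions some further hypothesis is therefore unavoidable. We now give one that concerns only $F$ and $C$, holds generically, and makes (A3) unnecessary. Let $\Gamma_F$ be the closed convex hull of $\{(x,F(x)):x\in C\}$, and let $R_F$ be its recession cone.

\begin{definition}
$F$ is \emph{regular} on $C$ if both of the following hold.
\begin{enumerate}
\item[\bf(R1)] If $x,y$ minimize $\ip w{F(\cdot)}$ over $C$ for some $w\ne0$, and $F(x)=F(y)$, then $x=y$.
\item[\bf(R2)] Either every sequence in $C$ on which $F$ is bounded is itself bounded, or for every $z\in\RR^m$ there is $d$ with $(d,z)\in R_F$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{reg}
Assume {\rm(A1)} and {\rm(A2)}, and let $F$ be regular on $C$. Then either $\|F(x^k)\|\to\infty$, or $(x^k)_{k\in\NN}$ converges to a weakly efficient point.
\end{proposition}
\begin{proof}
By Lemma \ref{values} we may assume \eqref{sum}. We first show that the iterates are bounded. This is clear under the first alternative of (R2). Under the second, take $d$ with $(d,-e)\in R_F$. By \eqref{grad}, $\Gamma_F$ is contained in the closed convex set
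\[
\{(y,z):y\in C,\ z-F(x^k)-J_F(x^k)(y-x^k)\in K(x^k)\}.
\]
As $(x^k+d,F(x^k)-e)\in\Gamma_F$, we get $d\in C-x^k$ and $-e-J_F(x^k)d\in K(x^k)$. By \eqref{ball}, $\phi(x^k,d)\le-c$ for all $k$. Lemma \ref{step}(iii) and \eqref{sum} now give $\sum_k\gamma_k<\infty$. Therefore
\[
\sum_k\|x^{k+1}-x^k\|\le\sum_k\gamma_k(1+\|v^k\|^2)<\infty,
\]
and the iterates are bounded in this case too.

Let $x^*$ and $y^*$ be accumulation points. By Theorem \ref{stat} and Proposition \ref{conv}, $x^*$ is weakly efficient and minimizes $\ip{w^*}{F(\cdot)}$ over $C$ for some $w^*\neq0$. Since $F(y^*)=F^*=F(x^*)$, so does $y^*$. By (R1), $x^*=y^*$.
\end{proof}

Put $F_A(x):=F(x)+Ax$ for $A\in\RR^{m\times n}$. Observe that $F_A$ is $K$--convex exactly when $F$ is.

\begin{theorem}\label{generic}
There is a Lebesgue null set $\mathcal N\subset\RR^{m\times n}$, depending only on $F$ and $C$, with the following property. Let $A\notin\mathcal N$, and apply {\bf IPG Method} to $F_A$, with any order, starting point, parameters and $\delta$-approximate directions for which {\rm(A1)} and {\rm(A2)} hold. Then either $\|F_A(x^k)\|\to\infty$, or $(x^k)_{k\in\NN}$ converges to a weakly efficient point of $F_A$ on $C$. In particular, it converges if $C$ is bounded or if $(F_A(x^k))_{k\in\NN}$ is bounded below with respect to $\mathcal K$.
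\end{theorem}
\begin{proof}
Let $\mathcal N$ be the set of all $A$ for which $E_A$ is singular for $\Gamma_F$ or for $R_F$. It is null by Lemma \ref{sing}. By Proposition \ref{reg} and Lemma \ref{values}, it is enough to show that $F_A$ is regular for $A\notin\mathcal N$. For $w\ne0$, the vector $u_w:=(A^Tw,w)$ is nonzero and orthogonal to $E_A$, and $\ip{u_w}{(x,z)}=\ip w{z+Ax}$.

Suppose that $x\neq y$ and $w$ violate (R1) for $F_A$. Then $(x,F(x))$ and $(y,F(y))$ minimize $\ip{u_w}\cdot$ over $\Gamma_F$, and their difference is $(x-y,-A(x-y))\in E_A$. So $A\in\mathcal N$.

Suppose that (R2) fails for $F_A$. Then there are $y^j\in C$ with $\|y^j\|\to\infty$ and $F_A(y^j)$ bounded. Along a subsequence, $(y^j,F(y^j))/\|y^j\|$ tends to a point $(d,-Ad)\in R_F$ with $\|d\|=1$. Moreover, $R_{F_A}$ is the image of $R_F$ under the linear isomorphism $(x,z)\mapsto(x,z+Ax)$. So the convex cone $\{z+Ax:(x,z)\in R_F\}$ is not all of $\RR^m$, and it lies in a half-space $\{\ip w\cdot\ge0\}$ with $w\ne0$. Hence both $0$ and $(d,-Ad)$ minimize $\ip{u_w}\cdot$ over $R_F$. Again $A\in\mathcal N$.
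\end{proof}

\section{Orders Depending on the Objective Value}

In \cite[Section 5]{BB} the cone at $x$ has the form $\hat K(F(x))$, for a cone-valued map $\hat K$ on $F(C)$, and its generators also depend only on $F(x)$. The algorithm considered there, {\bf FIPG Method}, is {\bf IPG Method} for $K=\hat K\circ F$. So Theorems \ref{stat} and \ref{main} and Proposition \ref{reg} apply to it unchanged. The set $\mathcal N$ does not depend on the order. Thus Theorem \ref{generic} applies as well, for each $A\notin\mathcal N$ such that (A1) and (A2) hold with $K=\hat K\circ F_A$.

The negative results also carry over, because in all the examples below $K(x)$ and $G(x)$ are determined by $F(x)$. In Example \ref{ex2} they depend on the first objective alone. Hence Corollary \ref{class} holds for {\bf FIPG Method} too.

\section{Counterexamples}

All the examples use cones and generators of the form
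\begin{equation}\label{cone}
\begin{aligned}
K(x)&=\{z\in\RR^m:z_1,\dots,z_{m-1}\ge0,\ \ip{w(x)}z\ge0\},\\
G(x)&=\{e_1,\dots,e_{m-1},\,w(x)/\|w(x)\|\},
\end{aligned}
\end{equation}
where the $e_i$ are coordinate vectors and $w\colon C\to\RR^m$ is bounded and Lipschitz, with $w_m\equiv1$. Then $K$ and $G$ are closed, and $G$ is Lipschitz for the Hausdorff distance. If $M\ge\sup_C\|w\|$, then $K_+\subseteq K(x)\subseteq K_-$, where
\[
K_\pm:=\{z:z_1,\dots,z_{m-1}\ge0,\ z_m\ge\pm M(z_1+\dots+z_{m-1})\}.
\]
Both of these cones are pointed and have interior points. So (A1) holds, and (A2) reduces to $K$--convexity. Put $g(x):=J_F(x)^Tw(x)$. By Proposition \ref{conv}, $F$ is $K$--convex if $F_1,\dots,F_{m-1}$ are convex on $C$ and
\begin{equation}\label{D}
D(x,y):=\ip{w(x)}{F(y)-F(x)}-\ip{g(x)}{y-x}\ge0\qquad\text{for all }x,y\in C.
\end{equation}

\begin{lemma}\label{exact}
Let $x\in C$ and $g=g(x)\ne0$. Suppose that $\ip{\nabla F_i(x)}g\ge\|g\|^2$ for $i<m$, and that $x-tg\in C$ for $0\le t\le\hat\beta$. Then $x$ is not stationary, and a step from $x$ with the exact direction leads to $x-tg$ for some $t\in(0,\hat\beta]$.
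\end{lemma}
\begin{proof}
We have $\phi(x,v)\ge\ip gv/\|w(x)\|$ for all $v$. Since $\|w(x)\|\ge1$, equality holds when $v$ is a negative multiple of $g$. The feasible vector $v=-\beta g/\|w(x)\|$ minimizes $\frac12\|v\|^2+\beta\ip gv/\|w(x)\|$. Hence it is the exact direction, and $\phi(x,v)<0$.
\end{proof}

The first example shows that \cite[Theorem 4.11]{BB} needs the hypothesis $T\neq\varnothing$.

\begin{example}[Unbounded iterates]\label{ex1}
Write $x=(u,s)$, and let
\[
C=[1,\infty)\times[0,1],\qquad F(u,s)=(s,\ s^2/u),\qquad w(u,s)=(-3s/u,\ 1),
\]
with $F$ extended smoothly to $\RR^2$. Since $F_1$ is linear and $F_2$ is convex on $C$, \eqref{D} holds. Moreover $K(x)\subseteq\RR^2_+$ and $F(x)-F(1,0)\in\RR^2_+$ on $C$. So Assumption 4.4 of \cite{BB} holds with $\mathcal K=\RR^2_+$ and $\hat x=(1,0)$. With exact directions, all hypotheses of \cite[Theorems 4.3 and 4.11]{BB} are satisfied.

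No point with $s>0$ is stationary. Indeed, for the feasible direction $d=(1,-s/(2u))$, the first entry of $J_F(x)d$ is negative and $\ip{w(x)}{J_F(x)d}=-s^2/(2u^2)$.

Suppose that $s>0$ and $F(u,s)-F(u',s')\in K(u,s)$, and put $\lambda=s'/s\geq0$. The last inequality in the definition of $K(u,s)$ reads $\lambda^2u/u'\le3\lambda-2$. This forces $\lambda>0$. Since $\lambda^3-3\lambda+2=(\lambda-1)^2(\lambda+2)\ge0$, it also gives $u/u'\le\lambda$, that is, $u's'\ge us$.

Thus, if $s_0>0$, then $u_ks_k\ge u_0s_0>0$ for all $k$, and no accumulation point can be stationary. By Theorem \ref{stat} there is no accumulation point, so $\|x^k\|\to\infty$.
\end{example}

The next example answers the convergence question in the negative for $m=3$. It is built from a scalar function whose gradient curves spiral towards a circle. This is a classical device for nonconvex problems; see \cite{AMA}. For convex counterexamples concerning other algorithms, see \cite{BP}. The task here is to make the spiral compatible with $K$--convexity and with $T\ne\varnothing$.

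\begin{example}[Three smooth objectives in the plane]\label{ex2}
We construct a disk $C=\BB(0,1+\bar s)\subset\RR^2$ and a function $f\in\mathcal C^\infty(\RR^2)$, with $f\ge0$ and $f=0$ on $\BB(0,1)$, and we set
\[
F(x)=\big(\|x\|^2,\ \|x\|^4,\ \|x\|^6+f(x)\big),\qquad w(x)=\big(\|x\|^4,\ -2\|x\|^2,\ 1\big).
\]
Then
\begin{equation}\label{scal}
\ip{w(x)}{F(y)}=\|y\|^2\big(\|y\|^2-\|x\|^2\big)^2+f(y),\qquad g(x)=\nabla f(x).
\end{equation}
In particular $F(y)-F(0)\in K(x)$ for all $x,y\in C$, so $0\in T$ for every sequence. We shall prove the following.

\emph{$F$ is $K$--convex. For any parameters, if $\|x^0\|-1>0$ is small enough and the directions are exact, then every point of the unit circle is an accumulation point of $(x^k)_{k\in\NN}$.}

\medskip\noindent{\bf Step 1: the function $f$.} For $s>0$ let
\[
h(s)=e^{-1/s^3},\qquad\chi(s)=\arctan\frac{s^3}3,\qquad N(s)=\frac{h'(s)}{\cos\chi(s)},
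\]
\[
\eta(s)=\int_0^s\big(N(t)-h'(t)+t^5h(t)\big)\,dt\ \ge0.
\]
Note that $h'=3h/s^4$ and $N\sin\chi=h/s$. Use polar coordinates $(r,\alpha)$, and for $r>1$ put
\[
s=r-1,\qquad\psi=\alpha-\log s,\qquad\omega=\psi-\chi(s),\qquad f=h(s)(1-\cos\psi)+\eta(s).
\]
Set $f=0$ for $r\le1$. As $s\downarrow0$, each derivative of $f$ is bounded by a constant times $h(s)$ times a power of $1/s$. Hence $f\in\mathcal C^\infty(\RR^2)$. Differentiation gives
\begin{equation}\label{der}
p:=\partial_rf=N(1-\cos\omega)+s^5h>0,\qquad\partial_\alpha f=h\sin\psi=h\sin(\omega+\chi).
\end{equation}

Let $0<s\le\frac14$. Then $h/s\le N\le4h/s^4$. Also $\eta'\le h'(s^6/18+s^9/3)\le s^6h'$, so $\eta\le s^6h$. Since $1-\cos(\omega+\chi)\le2(1-\cos\omega)+\chi^2$, we get
\begin{equation}\label{fp}
f\le2h(1-\cos\omega)+2s^6h\le2sp\le p/2.
\end{equation}
Uniformly in $\alpha$, we have $\|\nabla f\|=O(h/s^4)$ and $p\ge s^5h$. So $\|\nabla f\|^2/p\to0$ uniformly as $s\downarrow0$. Fix $\bar s\in(0,\frac14]$ such that
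\begin{equation}\label{small}
\|\nabla f\|^2\le p,\qquad8N^2\le h,\qquad|\partial_r^2f|\le\tfrac12\qquad\text{for }0<s\le\bar s.
\end{equation}

\noindent{\bf Step 2: $K$--convexity.} The functions $F_1,F_2$ are convex, so we must check \eqref{D}. By \eqref{scal},
\[
D(x,y)=\|y\|^2\big(\|y\|^2-\|x\|^2\big)^2+f(y)-f(x)-\ip{\nabla f(x)}{y-x}.
\]
This is clearly nonnegative if $\|x\|\le1$. Let $x$ have polar coordinates $(r,\alpha)$ with $r>1$, and evaluate $h,N,p,\psi$ at $x$. If $\|y\|\le\frac12$, then \eqref{fp} and \eqref{small} give
\[
D(x,y)\ge\tfrac12\|y\|^2-\|\nabla f(x)\|\|y\|+rp-f(x)\ge-\tfrac12\|\nabla f(x)\|^2+\tfrac12p\ge0.
\]

Now let $y$ have polar coordinates $(r',\alpha+\tau)$ with $r'\ge\frac12$. Put $\nu=r'-r$ and $\ell=2|\sin(\tau/2)|$, so that $1-\cos\tau=\ell^2/2$. The first term of $D$ equals $(r')^2(r'+r)^2\nu^2\ge\nu^2/2$. Taylor's formula in the radial variable and the definition of $f$ give
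\begin{align*}
f(y)&\ge f(r,\alpha+\tau)+\nu\,\partial_rf(r,\alpha+\tau)-\nu^2/4,\\
f(r,\alpha+\tau)-f(x)&=h\cos\psi\,(1-\cos\tau)+h\sin\psi\sin\tau,\\
\ip{\nabla f(x)}{y-x}&=p\,(r'\cos\tau-r)+(r'/r)\,h\sin\psi\sin\tau.
\end{align*}
Combining these,
\[
D(x,y)\ge\frac{\nu^2}4+(h\cos\psi+r'p)\frac{\ell^2}2+\nu\Big[\partial_rf(r,\alpha+\tau)-p-\frac hr\sin\psi\sin\tau\Big].
\]
By \eqref{fp}, $h\cos\psi+r'p\ge h-f(x)+p/2\ge h$. By \eqref{der}, the bracket is at most $(N+h)\ell\le2N\ell$ in absolute value. Therefore
\[
D(x,y)\ge\tfrac14\nu^2-2N|\nu|\ell+\tfrac12h\ell^2\ge\big(\tfrac12h-4N^2\big)\ell^2\ge0.
\]

\noindent{\bf Step 3: the iterates approach the unit circle.} From now on, ``small'' means below a threshold that depends only on $\hat\beta$. For small $s>0$ we have $\hat\beta\|\nabla f\|^2\le p$ and $\hat\beta p\le s/2$. Hence, for $0<t\le\hat\beta$,
\[
1+s/2\le r-tp\le\|x-t\nabla f(x)\|<r.
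\]
Also $\ip{\nabla F_1}{\nabla f}=2rp$ and $\ip{\nabla F_2}{\nabla f}=4r^3p$ are at least $\|\nabla f\|^2$. So Lemma \ref{exact} applies. Let $s_k:=\|x^k\|-1$, with $s_0>0$ small. By induction,
\[
x^{k+1}=x^k-t_k\nabla f(x^k),\qquad0<t_k\le\hat\beta,\qquad0<s_k-s_{k+1}\le t_kp(x^k)\le s_k/2.
\]
No point with $0<s\le s_0$ is stationary, so Theorem \ref{stat} gives $s_k\to0$.

\medskip\noindent{\bf Step 4: the iterates wind infinitely often.} Below, $r,s,h,\chi,N,p$ are evaluated at $x^k$, and $t=t_k$. Choose polar angles $\alpha_k$ of $x^k$ so that, with $\omega_k:=\alpha_k-\log s_k-\chi(s_k)$, we have $\omega_0\le0$ and
\begin{equation}\label{angle}
\alpha_{k+1}-\alpha_k=-\arctan\frac{t\,h\sin(\omega_k+\chi)}{r(r-tp)}.
\end{equation}
Here $1\le r(r-tp)\le2$. The derivative of $\log+\chi$ is at most $4/s$ on $[s/2,s]$. Hence
\begin{equation}\label{om}
\omega_{k+1}-\omega_k\le\alpha_{k+1}-\alpha_k+4tp/s.
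\end{equation}
The right-hand side is $O(h/s^5)$, and so it is at most $s^5$ when $s_0$ is small.

We show by induction that $\omega_k\le0$ for all $k$. If $\omega_k<-s^5$, the last bound gives $\omega_{k+1}<0$. If $-s^5\le\omega_k\le0$, then, $s$ being small,
\[
p\le\tfrac12Ns^{10}+s^5h\le2s^5h,\qquad\sin(\omega_k+\chi)\ge s^3/4.
\]
The argument of the arctangent in \eqref{angle} then lies in $[ths^3/8,\,1]$. Since $\arctan a\ge a/2$ on $[0,1]$, \eqref{om} gives
\[
\omega_{k+1}-\omega_k\le th\big(-s^3/16+8s^4\big)<0.
\]
This completes the induction. It follows that $\alpha_k\le\log s_k+\chi(s_k)\to-\infty$. On the other hand, $\alpha_{k+1}-\alpha_k\to0$ by \eqref{angle}, and $\|x^k\|\to1$. So every point of the unit circle is an accumulation point.
\end{example}

\begin{remark}\label{higher}
The example extends to all $n\ge2$ and $m\ge3$. Use variables $(x,\zeta)\in C\times[-1,0]^{n-2}$. Before the last component of $F$, insert the components $\|x\|^2+\zeta_j$ for $1\le j\le m-3$, reading $\zeta_j$ as $0$ if $j>n-2$. Insert zeros at the same places in $w$. Then $D$ is unchanged and Lemma \ref{exact} still applies. Starting from $(x^0,0)$, the variable $\zeta$ stays at $0$, and Steps 3 and 4 hold as written.

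Here $T\supseteq\{0\}\times[-1,0]^{n-2}$. Hence $\dim T\ge n-2$, and $\dim F(T)\ge m-3$ when $n\ge m-1$. So neither bound in Theorem \ref{main} can be lowered.
\end{remark}

\begin{remark}
For $m=2$, the hypothesis $T\neq\varnothing$ cannot be replaced by compactness of $C$. With $C$ and $f$ as above, take $F(x)=(\|x\|^2,\,2\|x\|^4+f(x))$ and $w(x)=(-4\|x\|^2,1)$. Again $g=\nabla f$. The first term of $D$ becomes $2(\|y\|^2-\|x\|^2)^2$, which is no smaller than before because $\|y\|^2\le2$ on $C$. So $F$ is $K$--convex, and Steps 3 and 4 apply.
\end{remark}

For one analytic objective, bounded iterates of the unconstrained gradient method with Armijo steps converge even without convexity \cite{AMA}. One might therefore suspect that Example \ref{ex2} depends on the flat function $h$. The last example shows that polynomial data do not restore convergence.

\begin{example}[Polynomial data]\label{ex3}
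Let $C=\BB(0,\sqrt2)\subset\RR^2$. Write $s=\|x\|^2-1$ and $x^\perp=(-x_2,x_1)$, and let
\begin{align*}
F(x)&=\big(\|x\|^2,\ \|x\|^4,\ (6+x_1)s,\ (6+x_2)s,\ \|x\|^6\big),\\
w(x)&=\big(\|x\|^4+s^4-6s^2(x_1-x_2),\ -2\|x\|^2,\ -s^2x_2,\ s^2x_1,\ 1\big).
\end{align*}
The Hessians of $F_3$ and $F_4$ are at least $(12-6\|x\|)I$, so $F_1,\dots,F_4$ are convex on $C$. With $\nu=\|y\|^2-\|x\|^2$, expansion gives
\begin{align*}
\ip{w(x)}{F(y)-F(0)}&=\|y\|^2\nu^2+s^2(\|y\|^2-1)\ip{x^\perp}y+s^4\|y\|^2,\\
g(x)&=s^3x^\perp+2s^4x,\\
D(x,y)&=\|y\|^2\nu^2+s^2\nu\ip{x^\perp}y+s^4\|y-x\|^2.
\end{align*}
Since $|\ip{x^\perp}y|=|\ip{(x-y)^\perp}y|\le\|y\|\|y-x\|$, we have $D\ge0$, and $F$ is $K$--convex. If $s\ge0$, the first four entries of $F(x)-F(0)$ are positive and $\ip{w(x)}{F(x)-F(0)}=s^4\|x\|^2$. So $F(x)-F(0)\in K(x)$ whenever $s\geq0$.

For $0<s\le\frac12$ we have $\|g\|\le2s^3$ and $\ip xg\ge2s^4$. It follows that $\ip{\nabla F_i}g\ge4s^4\ge\|g\|^2$ for $i\le4$. Moreover,
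\[
\|x-tg\|^2=\|x\|^2\big((1-2ts^4)^2+t^2s^6\big).
\]
Let $s_k:=\|x^k\|^2-1$, with $s_0>0$ small in terms of $\hat\beta$. By Lemma \ref{exact} and induction, the iterates with exact directions satisfy $x^{k+1}=x^k-t_kg(x^k)$ and
\[
0<s_k-s_{k+1}\le8t_ks_k^4\le s_k/2.
\]
Thus $0\in T$, and (A1)--(A3) hold. Theorem \ref{stat} gives $s_k\to0$. Step $k$ turns the iterate clockwise through the angle
\[
\arctan\frac{t_ks_k^3}{1-2t_ks_k^4}\ge\frac{t_ks_k^3}2\ge\frac{s_k-s_{k+1}}{16s_k}\ge\frac1{32}\log\frac{s_k}{s_{k+1}}.
\]
These angles tend to $0$ and have infinite sum. Again every point of the unit circle is an accumulation point.
\end{example}

\section{Final Remarks}

The full convergence theorem for a fixed cone extends to variable orders for two objectives, and it fails for three. In all dimensions, the failure is confined to a null set of linear perturbations, and this set is the same for all orders. Theorem \ref{generic} does not decide the behavior for a prescribed perturbation such as $A=0$. For that one has to check regularity or one of the conditions of Theorem \ref{main}.

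Two questions are left open. The first is whether s-compatibility can be removed from Theorem \ref{main} when $m=2$. The second is to find the least $m$ for which convergence can fail under (A1)--(A3) with polynomial $F$ and $w$ in \eqref{cone}. By Theorem \ref{main} and Example \ref{ex3}, it is $3$, $4$ or $5$.

\end{document}
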